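# Feedback in Small-Signal ARMA A/B Tests: A Quadratic Law for I.I.D. Noise with Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Kong, Zhu and Shi (2024) optimize A/B tests in a controlled ARMA model over designs that ignore the observed outcomes. We determine, up to an absolute constant, the largest factor by which this restriction can inflate the local minimax mean squared error for the average treatment effect. We treat the univariate model with small signals, no unit roots in either polynomial, and i.i.d. noise with a known density of finite Fisher information.

Let $m$ be the number of moving average roots inside the unit circle. The factor equals one if $m=0$ or the noise is Gaussian. For every $m\ge2$ and $\varepsilon>0$, a Gaussian mixture example makes it at least $2\lfloor m/2\rfloor^2-\varepsilon$. No noise law in our class makes it exceed $C(1+m)^2$. Identical distribution is essential: for independent noise whose law repeats with period $\tau$, the factor can reach $(\tau-28)/20$ with a single root.

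## 1 Introduction

***Background.*** In a time series A/B test, a platform assigns one of two policies in each interval and then estimates the long-run average treatment effect (ATE). Sun et al. (2024) describe such experiments by a controlled ARMA model, whose moving average part represents partial observability. They minimize the small-signal mean squared error (MSE) of a Yule–Walker estimator over *observation-agnostic* designs, which may use past treatments but not past outcomes. We ask how much can be gained by using the outcomes too. We call such use *feedback*.

Their model requires neither Gaussian noise nor an invertible moving average. These two freedoms decide the answer. In an invertible model, a shock is reconstructed from past outcomes. The treatments that affect its reconstruction have all been assigned by the time it is noticed. In a non-invertible model, the reconstruction involves future outcomes. An experimenter who notices an informative shock can then still choose the relevant treatments.

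***Challenges.*** Three difficulties arise.

1. **Second moments do not suffice.** Reflecting a moving average root across the unit circle preserves all autocorrelations, but can change the value of feedback.
2. **The score is anticipating.** In a non-invertible model, each shock is weighted by later treatments, which may depend on that shock. The usual martingale calculation fails.
3. **Independence does not suffice.** Theorem 3 below shows that the gain is unbounded for independent noise with bounded Fisher information. A general bound must use the fact that the shocks share one law.

***Contributions.*** We compare the best design and estimator with feedback to the best pair without it, so none of the gain comes from replacing an inefficient estimator. All results are for the univariate model with small signals, no unit roots, and known noise densities with finite Fisher information. Let $m$ count the moving average roots inside the unit circle.

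1. For i.i.d. noise, we prove an MSE lower bound over all designs and estimators. It shows that feedback gains at most a factor $C(1+m)^2$, with $C$ absolute (Theorem 1).
2. We show that the quadratic order is attained. For even $m$, examples reach $m^2/2-\varepsilon$ for every $\varepsilon>0$ (Theorem 2). Observation-agnostic designs are therefore not within any fixed factor of optimal.
3. For independent noise with a seasonal law, we show that the gain can grow linearly in the period, even when $m=1$ (Theorem 3).

***Outline.*** Section 2 reviews earlier work. Section 3 defines the gain and expresses it through Fisher information. Section 4 states the lower bound, Section 5 gives the examples, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Related Literature

***Designs for time series experiments.*** Apart from Sun et al. (2024), the closest work is Wu et al. (2026). They prove that for some processes, the allocation minimizing the variance of a doubly robust estimator depends on the whole history. That theorem is qualitative and fixes the estimator. We find the order of the largest possible loss within the ARMA model, over all estimators.

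Outcome-independent designs are optimized by Bojinov et al. (2023), Guo and Liang (2026) and Hu (2026), and, for autoregressive errors, by Kiefer and Wynn (1984). Our benchmark in Lemma 2(iii) is of this classical kind. Efficiency bounds that allow feedback are known for finite Markov chains (Glynn et al., 2020) and for i.i.d. units (Armstrong, 2022; Li and Simchi-Levi, 2026).

***Non-invertible models.*** Non-Gaussian noise makes the location of the roots identifiable. Estimation in this setting is studied by Lii and Rosenblatt (1996) and Velasco and Lobato (2018). The two-sided residuals that we use are standard in that literature.

***Feedback and filter norms.*** Theorem 1 is analogous to the fact that feedback at most doubles the capacity of a Gaussian channel (see Cover and Pombra, 1989). Boyd and Doyle (1987) showed that the ratio between a filter's peak gain and its root mean square gain is at most of the order of its degree, and can be that large. Theorem 2 adapts the idea of widely separated time scales from that subject to reciprocals of polynomials. The new step is to convert this gap between norms into a gap between designs. In proving Theorem 1, we read Fisher information as the second moment of the frequency distribution of $\sqrt f$, a view going back to Stam (1959).

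## 3 The Controlled ARMA Model and the Feedback Gain

### 3.1 Model, Designs, and Risk

Treatments $U_t\in\{-1,1\}$ generate the outcomes

$$Y_t=\mu+\sum_{j=1}^pa_jY_{t-j}+bU_t+Z_t,\qquad Z_t=\sum_{j=0}^q\theta_j\epsilon_{t-j},\qquad 1\le t\le T.$$

Here $\theta_0=1$, and the initial values of $Y$ are fixed. Write $\theta(z)=\sum_j\theta_jz^j$ and $a=\sum_ja_j$.

**Assumption 1 (Roots).** The polynomial $1-\sum_ja_jz^j$ has no root in the closed unit disc, and $\theta$ has no root on the unit circle.

**Assumption 2 (Noise).** The $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean zero and finite variance. Their density $f$ is absolutely continuous, and its score $\psi=-f'/f$ satisfies $I=\mathbb E\psi(\epsilon_0)^2<\infty$.

Let $m$ be the number of roots of $\theta$ in the open unit disc, with multiplicity. The target is $\mathrm{ATE}=2b/(1-a)$ (Sun et al., 2024, Lemma 1).

A design in $\Pi_{\rm all}$ chooses $U_t$ as a function of $Y_1,\dots,Y_{t-1}$ and an independent random seed. A design in $\Pi_{\rm ag}$ uses only the seed; these are the observation-agnostic designs. Estimators may use the outcomes and the seed.

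Fix $\eta=(\mu,a_1,\dots,a_p,\theta_1,\dots,\theta_q)$ and any nonnegative sequence $\delta_T\to0$. For $\bullet\in\{\rm all,ag\}$, define the small-signal local minimax risk

$$\mathcal R_\bullet=\lim_{c\to\infty}\liminf_{T\to\infty}\ \inf_{\pi\in\Pi_\bullet,\ \widehat{\rm ATE}}\ \sup_{|b|\le c/\sqrt T,\ |\eta'-\eta|\le\delta_T}T\,\mathbb E_{b,\eta'}\big(\widehat{\rm ATE}-{\rm ATE}\big)^2 .$$

The design and estimator may depend on $f$ and on the centre $\eta$. The *feedback gain* is

$$\mathrm{FG}=\mathcal R_{\rm ag}/\mathcal R_{\rm all}.$$

### 3.2 Information Rates and the Observation-Agnostic Benchmark

Let $\ell_T$ be the density of $Z=(Z_1,\dots,Z_T)$. A *rule* is a measurable map $u:\mathbb R^T\to\{-1,1\}^T$ whose $t$-th coordinate depends only on $z_1,\dots,z_{t-1}$. Put

$$J_T(u)=\int\frac{(u\cdot\nabla\ell_T)^2}{\ell_T},\qquad \mathcal J_{\rm all}=\limsup_{T\to\infty}\frac1T\sup_uJ_T(u).$$

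Define $\mathcal J_{\rm ag}$ in the same way, using only rules that do not depend on $z$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal R_\bullet=4/\{(1-a)^2\mathcal J_\bullet\}$ for both classes. Hence $\mathrm{FG}=\mathcal J_{\rm all}/\mathcal J_{\rm ag}$.*

On the unit circle, expand $1/\theta(z)=\sum_{k\in\mathbb Z}h_kz^k$. The coefficients decay exponentially in both directions. Write $H=\max_{|z|=1}|\theta(z)|^{-1}$ and $\psi_j=\psi(\epsilon_j)$. For $U=u(Z)$, set

$$W_j=\sum_{t=1}^Th_{j-t}U_t,\qquad A_T=\sum_{j\in\mathbb Z}\psi_jW_j .$$

Finally, let

$$\Lambda=\max_F\int|\theta(e^{i\omega})|^{-2}\,dF(\omega),$$

where $F$ ranges over the spectral measures of the sequences $k\mapsto\mathbb EU_0U_k$ of stationary $\{-1,1\}$-valued processes.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(i) $J_T(u)=\mathbb E\{\mathbb E(A_T\mid Z)^2\}\le\mathbb EA_T^2$.*

*(ii) If $\psi$ is Lipschitz, then $J_T(u)=\mathbb EA_T^2-O(1)$ uniformly in $u$, and $\mathbb EA_T^2=\sum_j\mathbb E\{\psi'(\epsilon_j)W_j^2\}$.*

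*(iii) $\mathcal J_{\rm ag}=I\Lambda$, and $8H^2/\pi^2\le\Lambda\le H^2$.*

Both lemmas are proved in Appendix A.

For a balanced stationary design, the limiting MSE of Sun et al. is $4\sigma^2(1-a)^{-2}\int|\theta|^2dF$, where $\sigma^2=\mathbb E\epsilon_0^2$. Jensen's inequality and $\sigma^2I\ge1$ show that this is at least $\mathcal R_{\rm ag}$. Every gain exhibited below is thus also a gain over their procedure.

## 4 A Lower Bound for All Treatment Allocation Strategies

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\mathcal R_{\rm all}\ \ge\ \frac{4\min_{|z|=1}|\theta(z)|^2}{(1-a)^2\,I\,(1+930m)^2},\qquad\qquad \mathrm{FG}\le\frac{\pi^2}{8}(1+930m)^2 .$$

*If $m=0$ or $f$ is Gaussian, then $\mathrm{FG}=1$.*

The proof is in Appendix B. We add two remarks.

(i) The bound on FG does not depend on $f$, on $q$, or on the distance of the roots from the circle. It needs no derivative of the score, so it cannot be read off from Lemma 2(ii).

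(ii) At each time, the past residuals leave an $m$-dimensional space of perturbations of the shocks undetected. The next treatment cannot depend on position in that space. We follow the accumulated score by its frequency in these hidden directions, which contracts as time passes. A new term can correlate with the old ones only at matching frequencies. Because all shocks have the same law, each old term meets a bounded total amount of matching frequency mass before it decays.

## 5 Examples

### 5.1 Reacting to Rare Shocks

**Theorem 2.** *For every $m\ge2$ and $\varepsilon>0$, there are a polynomial $\theta$ of degree $q=m$, with all roots inside the unit circle, and a symmetric mixture $f$ of three Gaussian densities such that*

$$\mathrm{FG}\ge2\lfloor m/2\rfloor^2-\varepsilon .$$

*This holds for any intercept and any autoregressive part satisfying Assumption 1.*

Theorems 1 and 2 show that the supremum of FG, over models with $m\ge1$ interior roots that satisfy Assumptions 1 and 2, has exact order $m^2$.

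The noise in the example has rare shocks whose size is large and almost fixed:

$$f_{\alpha,\kappa}=(1-\alpha)N(0,1)+\tfrac\alpha2N(M,\alpha/\kappa)+\tfrac\alpha2N(-M,\alpha/\kappa),\qquad M=\alpha^{-1/4}.$$

The rule raises an alarm when a residual exceeds $M/2$ in absolute value. It then assigns $\operatorname{sgn}h_{-1},\operatorname{sgn}h_{-2},\dots$ for a fixed number of steps. Throughout, $\operatorname{sgn}0=1$.

**Proposition 1.** *Suppose Assumption 1 holds, $\theta$ is not constant, and all its roots lie inside the unit circle. For every $\kappa>0$, the noise $f_{\alpha,\kappa}$ has $I\le1+\kappa$, and*

$$\liminf_{\alpha\to0}\mathrm{FG}\ \ge\ \frac{\kappa}{1+\kappa}\cdot\frac{\|h\|_1^2}{\Lambda}.$$

Appendix C proves this and constructs polynomials for which the last ratio is large.

As $\alpha\to0$, the noise tends to $N(0,1)$ in total variation, and its variance tends to one. For small $\kappa$, its Fisher information is also close to one. The gain is still unbounded as $m$ grows.

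### 5.2 Seasonal Noise

Suppose now that the shocks are independent, with known densities $f_j$ that repeat with period $\tau$. For instance, $\tau$ may be the number of intervals in a day. Define FG as before.

**Theorem 3.** *Let $\theta(z)=1-2z$, and let Assumption 1 hold. For every $\tau$ and $\varepsilon>0$, there is a $\tau$-periodic sequence of smooth symmetric densities for which*

$$\mathrm{FG}\ge(\tau-28)/20 .$$

*Each density has Fisher information at most $3$ and lies pointwise within a factor $1\pm\varepsilon$ of the standard normal density.*

The proof is in Appendix D.

## 6 Discussion

***Applications.*** The efficiency indicators and optimal designs of Sun et al. depend on the noise only through its autocovariances. These cannot decide whether outcomes should guide the allocation. Every example in Theorem 2 shares its autocovariances with an invertible model, for which $\mathrm{FG}=1$.

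***Methodology.*** The examples are asymptotic. They use a known noise law, and the shocks in Theorem 2 are rare. We make no claim about the gain in experiments of a few hundred intervals.

***Theory.*** We have determined the order $m^2$ but not its constant, and the constant in Theorem 1 is large. Vector outcomes, moving average unit roots and noise with infinite Fisher information are not covered.

---

Appendix A proves Lemmas 1 and 2. Appendices B, C and D prove Theorems 1, 2 and 3. Auxiliary notation is local to each proof.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The vector $Z$ is a full-rank linear image of finitely many shocks, so $\ell_T$ belongs to the Sobolev space $W^{1,1}$.

**Lower bound.** Fix $\eta'=\eta$ and condition on the seed. The data are equivalent to $\tilde Z=Z+bU$, and $U=u(\tilde Z)$ for some rule $u$. Since each treatment depends only on earlier data, $\tilde Z$ has density $\ell_T(x-bu(x))$. For almost every $x$, this is absolutely continuous in $b$.

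For each fixed $b$, we can also write $U=u^b(Z)$ for a rule $u^b$, which is constant if $u$ is. The score at $b$ has mean zero, because $u^b_t$ does not depend on $z_t$. Its variance is $J_T(u^b)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the average Fisher information plus the information of the prior. The squared-cosine prior on $|b|\le c/\sqrt T$ has information $\pi^2T/c^2$. The Bayes risk for $b$ is therefore at least

$$\Big\{\sup_uJ_T(u)+\pi^2T/c^2\Big\}^{-1},$$

with the supremum over the relevant class. Average over the seed, multiply by $4T/(1-a)^2$ and take limits.

**Upper bound.** Fix $N$ and a rule $u$ of length $N$ with $J_N(u)>0$. For a bounded function $s$, put $\kappa=-\int s\,u\cdot\nabla\ell_N$. By taking $s$ to be a truncation of $-u\cdot\nabla\ell_N/\ell_N$, we can make $\kappa^2/\int s^2\ell_N$ arbitrarily close to $J_N(u)$.

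Divide time into $K=\lfloor T/(N+q)\rfloor$ blocks. Each has $q$ idle steps with $U_t=1$, followed by $N$ active steps. Let $\tilde Z^{(k)}$ collect the residuals $Y_t-\mu-\sum_ja_jY_{t-j}$ over the active steps of block $k$. Draw independent fair signs $\sigma_k$, and assign the active treatments $\sigma_ku(\tilde Z^{(k)})$ sequentially. This design is observation-agnostic if $u$ is constant. Set

$$\hat b=\frac1{K\kappa}\sum_{k=1}^K\sigma_ks(\tilde Z^{(k)}),\qquad \widehat{\rm ATE}=\frac{2\hat b}{1-a}.$$

All limits below are uniform in $k$ and in the local parameters $(b,\eta')$. By linearity of the model,

$$\tilde Z^{(k)}=M'\epsilon^{(k)}+d_k+b\sigma_kL'u(\tilde Z^{(k)}),$$

where $\epsilon^{(k)}$ contains the shocks of block $k$. The matrix $M'$ tends to the full-rank moving average matrix of $\theta$. The matrix $L'$ is lower triangular and tends to the identity. The vector $d_k$ is determined by the past, and $\mathbb E|d_k|^2\to0$ because the outcomes have bounded second moments.

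The density $\ell'$ of $M'\epsilon^{(k)}$ tends to $\ell_N$ in $W^{1,1}$. Indeed, invertible linear changes of variables act continuously on $W^{1,1}$, and so does marginalization. Hence

$$\mathbb E\{\sigma_ks(\tilde Z^{(k)})\mid\text{past}\}=-\frac12\int_{-b}^b\!\int s(x)\,L'u(x)\cdot\nabla\ell'\big(x-d_k-yL'u(x)\big)\,dx\,dy=b(\kappa+e_k).$$

The errors $e_k$ are bounded. They tend to zero in probability, because translation is continuous in $L^1$ and $u$ takes finitely many values. Likewise, $\mathbb Es(\tilde Z^{(k)})^2\to\int s^2\ell_N$.

Thus $\hat b-b$ is an average of martingale differences plus a term of $L^2$ norm $o(T^{-1/2})$. It follows that

$$\limsup_T\,T\,\mathbb E(\hat b-b)^2\le(N+q)\,\kappa^{-2}\!\int s^2\ell_N .$$

The true ATE differs from $2b/(1-a)$ by $o(T^{-1/2})$. Optimizing over $s$, $u$ and $N$ gives the upper bound. ∎

### A.2 Proof of Lemma 2

(i) Put $S_t=\sum_jh_{j-t}\psi_j$, so that $A_T=\sum_tU_tS_t$. Moving the shocks in the direction $(h_{j-t})_j$ changes $Z_t$ at unit speed and fixes the other residuals. Integration by parts gives $\mathbb E\{\phi(Z)S_t\}=\mathbb E\partial_t\phi(Z)$ for test functions $\phi$. Hence $\mathbb E(S_t\mid Z)=-\partial_t\ell_T/\ell_T$, which proves (i).

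(ii) We have $\epsilon_j=\sum_{t\in\mathbb Z}h_{j-t}Z_t$. Let $\hat\epsilon_j$ be the same sum over $1\le t\le T$. For any Lipschitz function $\chi$,

$$\Big\|\sum_j\{\chi(\epsilon_j)-\chi(\hat\epsilon_j)\}W_j\Big\|_2\le C\sum_j\ \sum_{t\notin[1,T]}|h_{j-t}|\sum_{s\in[1,T]}|h_{j-s}|=O(1).\tag{A.1}$$

Taking $\chi=\psi$ shows that $A_T$ is within $L^2$ distance $O(1)$ of a function of $Z$. This proves the first claim.

For $s\le t$, the product $U_sU_t$ is constant along the direction $(h_{j-t})_j$. Integration by parts in that direction gives

$$\mathbb E(U_sU_tS_sS_t)=\sum_jh_{j-s}h_{j-t}\,\mathbb E\{U_sU_t\psi'(\epsilon_j)\}.$$

To justify this, first restrict $j$ to a finite interval containing $[1-q,T]$, and then let the interval grow. Summing over $s$ and $t$ proves the second claim.

(iii) For a constant rule, $\mathbb EA_T^2=I\|W\|_2^2$. Let $\chi$ be Lipschitz with mean zero under $f$. By (A.1), the distance from $A_T$ to the functions of $Z$ is at most $\|\psi-\chi\|_{L^2(f)}\|W\|_2+O(1)$. Such functions $\chi$ approximate $\psi$, so

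$$\mathcal J_{\rm ag}=I\limsup_T\,T^{-1}\max_{U\in\{-1,1\}^T}\|W\|_2^2 .\tag{A.2}$$

Any stationary process has $T^{-1}\mathbb E\|W\|_2^2\to\int|\theta|^{-2}dF$. Conversely, extend the maximizers in (A.2) periodically, shift them uniformly at random, and take a weak limit. End effects are negligible because $h$ is summable. The limit superior in (A.2) therefore equals $\Lambda$.

Clearly $\Lambda\le H^2$. For $\omega\in(0,\pi)$ and a uniform phase $\varphi$, the square wave $\operatorname{sgn}\cos(\omega t+\varphi)$ has spectral mass at least $8/\pi^2$ on $\{\pm\omega\}$. Taking the supremum over $\omega$ gives $\Lambda\ge8H^2/\pi^2$. ∎

## Appendix B. Proof of Theorem 1

We first prove an inequality for blocks over which the hidden directions contract quickly. We then split the non-invertible part of $h$ by time scale and apply the inequality to each piece.

### B.1 A Dimension-Free Inequality

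Let $g$ be a real function on $\mathbb R^n$ with $\|g\|_2=1$ and a square-integrable weak gradient satisfying $\int\nabla g\nabla g^\top=\mathrm{Id}$. On $(\mathbb R^n)^N$, put $\Psi(e_1,\dots,e_N)=\prod_jg(e_j)$. Let $F$ and $G$ be real matrices, with $F$ square, such that

$$FF^\top+GG^\top=\mathrm{Id},\qquad\|F\|_{\rm HS}\le\tfrac12 .$$

Here HS denotes the Hilbert–Schmidt norm. Define the vector of directional derivatives

$$D_t=\sum_{j=1}^tF^{t-j}G\,\nabla_{e_j}.$$

**Proposition 2.** *Let $U_t$ be a real measurable function of $e_1,\dots,e_t$, with $|U_t|\le1$, that is constant along all the directions in $D_t$. For every unit vector $c$,*

$$\Big\|\sum_{t=1}^NU_t\,c^\top D_t\Psi\Big\|\le60\sqrt N,$$

*where the norm is that of $L^2$ with respect to Lebesgue measure.*

*Proof.* Take the unitary Fourier transform, with frequency variables $\xi_1,\dots,\xi_N$. Functions of these variables will act as Fourier multipliers. Put $Q_0=0$ and

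$$Q_t=\sum_{j=1}^tF^{t-j+1}G\xi_j .$$

Then $Q_t=F^kQ_{t-k}+\zeta_{t,k}$, where $\zeta_{t,k}$ involves only $\xi_{t-k+1},\dots,\xi_t$. We use three facts.

* **(F1)** Under $|\hat\Psi|^2$, the $\xi_j$ are i.i.d. with mean zero and identity covariance. Since $\sum_kF^kGG^\top(F^\top)^k\preceq\mathrm{Id}$, both $|Q_t|^2$ and $|\zeta_{t,k}|^2$ have mean at most $1/4$. For the same reason, $\|c^\top D_t\Psi\|\le1$.
* **(F2)** The multiplier $e^{ix\cdot Q_t}$ is a translation along directions in $D_t$. Multiplication by $U_t$ therefore commutes with every function of $Q_t$.
* **(F3)** Let $\mathcal H_t$ consist of the real $L^2$ functions $X=X^\circ(e_1,\dots,e_t)\prod_{j>t}g(e_j)$. Under $|\hat X|^2$, the frequencies after time $t$ are independent of the earlier ones and have the law in (F1).

**Step 1: Removing low frequencies.** For any sequence $\Phi=(\Phi_t)$ with $\Phi_t\in\mathcal H_t$, set $X_0=0$ and

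$$R_t=\mathbf 1\{|Q_t|\le3\}X_{t-1},\qquad X_t=X_{t-1}-R_t+\Phi_t .$$

Both functions lie in $\mathcal H_t$ and depend linearly on $\Phi$. Hence

$$\mathcal N(\Phi)=\Big(\|X_N\|^2+\sum_t\|R_t\|^2\Big)^{1/2}$$

is a seminorm. Since $R_t\perp X_{t-1}-R_t$,

$$\mathcal N(\Phi)^2=\sum_t\|\Phi_t\|^2+2\sum_t\langle X_{t-1}-R_t,\Phi_t\rangle .\tag{B.1}$$

Also $\sum_{s<t}\Phi_s=(X_{t-1}-R_t)+\sum_{s\le t}R_s$. Therefore

$$\Big\|\sum_t\Phi_t\Big\|^2=\mathcal N(\Phi)^2+2\sum_{s\le t}\langle R_s,\Phi_t\rangle .\tag{B.2}$$

Now take $\Phi_t=U_tc^\top D_t\Psi$ and fix $s<t$. Write $\partial=c^\top D_t=\partial'+\partial''$, where $\partial'=c^\top F^{t-s}D_s$ acts on the first $s$ blocks. Both $R_s$ and $\Psi$ lie in $\mathcal H_s$, so $R_s\partial''\Psi=\Psi\partial''R_s$.

The symbol of $\partial'$ has modulus at most $2^{-(t-s-1)}|Q_s|$. In particular $\partial R_s\in L^2$. As $U_t$ is constant along $\partial$, we have $\int U_t\,\partial(R_s\Psi)=0$. It follows that

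$$|\langle R_s,\Phi_t\rangle|=\frac12\Big|\int U_t\,(R_s\partial'\Psi-\Psi\partial'R_s)\Big|\le\frac12\Big(\frac12+3\Big)2^{-(t-s-1)}\|R_s\| .$$

For $t=s$, the bound $\|R_s\|$ holds. Summing over $t\ge s$ gives $4.5\|R_s\|$, so (B.2) yields

$$\Big\|\sum_t\Phi_t\Big\|^2\le\mathcal N(\Phi)^2+9\sqrt N\,\mathcal N(\Phi).\tag{B.3}$$

It remains to bound the seminorm.

**Step 2: Cross terms for an elementary sequence.** Fix $k\ge1$, a real unit vector $\gamma\in L^2(\mathbb R^{nk})$, and times $t_i=t_0+ik\le N$ for $1\le i\le M$, where $t_0\ge0$. Let $\Phi_{t_i}$ be obtained from $\Psi$ by replacing the factors in blocks $t_{i-1}+1,\dots,t_i$ with $\gamma$, and then multiplying by $U_{t_i}$. Let all other $\Phi_t$ vanish. In this step and the next we prove

$$\mathcal N:=\mathcal N(\Phi)\le19\sqrt M.\tag{B.4}$$

Write

$$x_i=X_{t_i},\qquad y_i=x_i-\Phi_{t_i},\qquad d_i=\|x_{i-1}-y_i\|,\qquad r_i=|F^kQ_{t_i}| .$$

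Then $x_0=0$. The function $y_i$ is $x_{i-1}$ with some frequencies deleted, including all those with $|Q_{t_i}|\le3$. The deleted pieces are orthogonal, so $\sum_id_i^2\le\mathcal N^2$. Define

$$\kappa_s(r)=\frac{s(1+r)}{(1+r+s)^2},\qquad \mathcal K=\sup_{s\ge1}\sum_{i=1}^M\langle x_{i-1},\kappa_s(r_{i-1})x_{i-1}\rangle<\infty .$$

For any vectors $v$ and $w$,

$$\frac1{\kappa_{1+|w|}(|v|)}=4+\frac{(|v|-|w|)^2}{(1+|v|)(1+|w|)}\le4\,(1+|v+w|^2).\tag{B.5}$$

Fix $t=t_i$ and integrate out the later blocks. Split the remaining variables at $t_{i-1}$, writing

$$\Psi=\Psi^\circ\otimes\Gamma,\qquad x_{i-1}=X^\circ\otimes\Gamma,\qquad\Phi_t=U_t(\Psi^\circ\otimes\gamma).$$

Let $\mathsf T$ be one of the translations in (F2). It acts separately on the two groups of variables. Regrouping the four factors in the integral gives

$$\langle\mathsf Tx_{i-1},\Phi_t\rangle=\big\langle\mathsf TX^\circ\otimes\gamma,\ U_t(\Psi^\circ\otimes\mathsf T\Gamma)\big\rangle .$$

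Apply the Cauchy–Schwarz inequality, with the multiplier $(1+|Q_t|^2)^{-1/2}$ on the left and its inverse on the right. Translations do not change the modulus of a Fourier transform. By (F1) and (F2), the right factor has squared norm at most $5/4$. For the left factor, use (B.5) with $v=F^kQ_{t-k}$ and $w=\zeta_{t,k}$. This gives $|\langle\mathsf Tx_{i-1},\Phi_t\rangle|\le\alpha_i$, where

$$\alpha_i^2=5\int\langle x_{i-1},\kappa_s(r_{i-1})x_{i-1}\rangle\,\nu(ds)$$

and $\nu$ is the law of $1+|\zeta_{t,k}|$ under $|\hat\gamma|^2$.

The measure $\nu$ does not depend on $i$. This is where identical distribution is used. It implies $\sum_i\alpha_i^2\le5\mathcal K$.

Replacing $x_{i-1}$ by $y_i$ costs at most $d_i$, so

$$|\langle\mathsf Ty_i,\Phi_{t_i}\rangle|\le\alpha_i+d_i .\tag{B.6}$$

Put $\Sigma=\sum_i(\alpha_i+d_i)$. Equation (B.1) and the Cauchy–Schwarz inequality give

$$\mathcal N^2\le M+2\Sigma,\qquad\Sigma^2\le M\big(\sqrt{5\mathcal K}+\mathcal N\big)^2\le6M(\mathcal K+\mathcal N^2).\tag{B.7}$$

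**Step 3: Bounding $\mathcal K$.** Fix $s\ge1$. The function

$$V(r)=\frac{1+r}{1+r+s}=1-\int_0^\infty se^{-(1+s)y}e^{-yr}\,dy$$

is increasing and concave, with values in $[0,1]$. The map $v\mapsto e^{-y|F^kv|}$ is the characteristic function of a linear image of a Cauchy vector. Thus $V(r_i)$ is a signed mixture of the translations $\mathsf T$, with total variation at most two. Using (B.6) and $|\hat y_i|\le|\hat x_{i-1}|$, we obtain

$$\langle x_i,V(r_i)x_i\rangle\le\langle x_{i-1},V(r_i)x_{i-1}\rangle+4(\alpha_i+d_i)+1 .\tag{B.8}$$

We have $r_i\le(r_{i-1}+|\zeta_{t_i,k}|)/2$. By (F1), (F3) and Jensen's inequality, we may replace $V(r_i)$ on the right of (B.8) by $V(r_{i-1}/2+1/4)$. Moreover,

$$V(r/2+1/4)\le V(r)-\tfrac14\kappa_s(r)+\mathbf 1\{r<2\}.$$

For $r\ge2$, this follows from $r/2-1/4\ge(1+r)/4$. For $r<2$, it follows from $\kappa_s\le V\le1$.

By Chebyshev's inequality, $|\zeta_{t_i,k}|\le1$ with probability at least $3/4$. Frequencies with this property and with $r_{i-1}<2$ satisfy $|Q_{t_i}|\le3$, so they are deleted. Hence

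$$\langle x_{i-1},\mathbf 1\{r_{i-1}<2\}x_{i-1}\rangle\le\tfrac43d_i^2 .$$

Sum (B.8) over $i$, so that the terms in $V$ telescope, and take the supremum over $s$. This gives

$$\mathcal K\le\tfrac{16}3\mathcal N^2+16\Sigma+4M\le10M+27\Sigma .$$

Together with (B.7), we get $\Sigma^2\le66M^2+174M\Sigma$. Hence $\Sigma\le175M$ and $\mathcal N^2\le351M$, which proves (B.4).

**Step 4: Summation.** Return to $\Phi_t=U_tc^\top D_t\Psi$, and expand

$$c^\top D_t\Psi=\sum_{k=1}^tc^\top F^{k-1}G\,\nabla_{e_{t-k+1}}\Psi .$$

The $k$-th term replaces $k$ consecutive factors of $\Psi$ by $(c^\top F^{k-1}G\nabla g)\otimes g^{\otimes(k-1)}$. This function does not depend on $t$ and has norm at most $2^{1-k}$.

For each $k$, split the times $k,\dots,N$ into $k$ arithmetic progressions and apply (B.4) to each. Since $\mathcal N$ is a seminorm,

$$\mathcal N(\Phi)\le19\sqrt N\sum_{k\ge1}2^{1-k}\sqrt k\le38\sqrt2\,\sqrt N\le54\sqrt N .$$

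Finally, (B.3) bounds the squared norm in the proposition by $3402N$. ∎

### B.2 Decomposition by Time Scale

Assume $m\ge1$. Let $\mathsf B$ be the backward shift on square-summable sequences, $(\mathsf Bx)_k=x_{k+1}$ for $k\ge0$. The space of hidden directions is

$$E=\Big\{x\in\ell^2:\ \sum_j\theta_jx_{k+j}=0\ \text{ for all }k\ge0\Big\}.$$

It has dimension $m$ and contains the sequence $v_k=h_{-1-k}$.

**Lemma 3.** *There are finitely many real $\mathsf B$-invariant subspaces $E_r\subset E$, integers $n_r\ge1$, and vectors $v^{(r)}\in E_r$ with sum $v$, such that*

$$\|\mathsf B^{n_r}|_{E_r}\|_{\rm HS}\le\tfrac12,\qquad\sum_r\sqrt{n_r}\,\|v^{(r)}\|_2\le15mH .$$

*Proof.* Order the interior roots $\rho_1,\dots,\rho_m$ by increasing modulus, and put $\delta_l=1-|\rho_l|$. Assign root $l$ to class $r\ge0$ if $2^{-r-1}<\delta_l\le2^{-r}$. Let $m_r$ be the size of class $r$. Each class is closed under conjugation.

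Identify sequences with functions in the Hardy space $\mathbb H^2$, and put $\beta_l(z)=(z-\rho_l)/(1-\bar\rho_lz)$. For a finite Blaschke product $\beta$, let $K_\beta=\mathbb H^2\ominus\beta\mathbb H^2$. We use the following standard facts (Garcia et al., 2016).

* The space $K_\beta$ is $\mathsf B$-invariant, and $K_{\beta'\beta''}=K_{\beta'}\oplus\beta'K_{\beta''}$.
* The projection of the constant $1$ on $K_\beta$ has squared norm $1-|\beta(0)|^2$.
* The space $K_{\beta_1\cdots\beta_j}$ has the orthonormal Takenaka–Malmquist basis

$$\phi_i(z)=\frac{\sqrt{1-|\rho_i|^2}}{1-\bar\rho_iz}\prod_{l<i}\beta_l(z),\qquad i\le j .$$

The space $E$ equals $K_{\beta_1\cdots\beta_m}$. Let $E_r$ be the corresponding space for the roots in classes at most $r$, with $E_{-1}=\{0\}$. By conjugation symmetry, these spaces are spanned by real sequences. For each nonempty class, let $v^{(r)}$ be the projection of $v$ on $E_r\ominus E_{r-1}$.

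**Contraction.** Let $s_r$ be the sum of $1/\delta_l$ over the classes at most $r$. Take $n_r=\lceil12s_r\rceil\le13s_r$. For a basis element $\phi_i$ of $E_r$, put $\varrho=1+\delta_i/2$. On $|z|=\varrho$ and for $l<i$,

$$|\beta_l(z)|\le\frac{\varrho-|\rho_l|}{1-\varrho|\rho_l|}\le1+\frac{2\delta_i}{\delta_l}.$$

The first factor of $\phi_i$ has mean square $(1-|\rho_i|^2)/(1-\varrho^2|\rho_i|^2)\le2$ on that circle. Since $\log\varrho\ge\delta_i/3$, Parseval's identity gives

$$\|\mathsf B^{n_r}\phi_i\|_2^2\le2\exp\big(-\tfrac23n_r\delta_i+4\delta_is_r\big)\le2e^{-n_r\delta_i/3}\le\frac3{n_r\delta_i}.$$

The sum over $i$ is at most $3s_r/n_r\le1/4$, as required.

**Size of the pieces.** Let $\beta'$ be the product over the classes below $r$, and $\beta''$ the product over the rest. The component of $v$ orthogonal to $E_{r-1}$ is $\beta'w$, for a real sequence $w\in K_{\beta''}$. Thus $\|v^{(r)}\|_2\le\|w\|_2$.

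The entries of $w$ are the Fourier coefficients, of nonnegative index, of

$$\overline{\beta'(z)}\sum_{k\in\mathbb Z}h_{-1-k}z^k .$$

This function is bounded by $H$ on the circle. The Hankel matrix $\mathsf H=(w_{j+k})_{j,k\ge0}$ therefore has operator norm at most $H$.

The rows of $\mathsf H$ lie in $K_{\beta''}$, and $w=\mathsf H1$. We may thus replace $1$ by its projection on $K_{\beta''}$, which gives

$$\|v^{(r)}\|_2^2\le H^2\big(1-|\beta''(0)|^2\big)\le2H^2\sum_{j\ge r}m_j2^{-j}.$$

Also $n_r\le26\sum_{j\le r}m_j2^j$. By the Cauchy–Schwarz inequality,

$$\sum_r\sqrt{n_r}\,\|v^{(r)}\|_2\le\sqrt{52}\,H\sum_r\Big(\sum_{j\le r}m_j2^{j-r}\Big)^{1/2}\Big(\sum_{j\ge r}m_j2^{r-j}\Big)^{1/2}\le2\sqrt{52}\,mH\le15mH .\qquad∎$$

### B.3 Completion of the Proof

Split $A_T=A^++A^-$, where

$$A^+=\sum_j\psi_jW_j^+,\qquad W_j^+=\sum_{1\le t\le\min(j,T)}h_{j-t}U_t,\qquad A^-=\sum_{t=0}^{T-1}U_{t+1}\sum_{k\ge0}v_k\psi_{t-k}.$$

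The weight $W_j^+$ depends only on shocks before time $j$. Hence $\mathbb E(A^+)^2=I\,\mathbb E\|W^+\|_2^2$.

If $m=0$, then $A^-=0$ and $W^+=W$. Lemma 2(i) and (A.2) give $\mathcal J_{\rm all}=\mathcal J_{\rm ag}$. If $f$ is Gaussian, reflecting the interior roots and rescaling the variance leaves $\ell_T$ unchanged. This reduces the Gaussian case to $m=0$.

Now let $m\ge1$. Cutting $v^{(r)}$ into stretches of length $n_r$ shows that $\|v^{(r)}\|_1\le2\sqrt{n_r}\|v^{(r)}\|_2$. Thus $\|v\|_1\le30mH$. For every treatment path, $\|W^+\|_2\le(H+\|v\|_1)\sqrt T$, so

$$\|A^+\|_2\le(1+30m)H\sqrt{IT}.$$

For $A^-$, substitute $v=\sum_rv^{(r)}$. Fix $r$, put $n=n_r$, and restrict $t$ to one residue class modulo $n$. Cover $[1-q,T]$ by $N=T/n+O(1)$ blocks of length $n$ whose right endpoints lie in that class. The terms $\psi_{t-k}$ to the left of these blocks contribute $O(1)$ in $L^2$.

We apply Proposition 2 on the Euclidean space $E_r$, with

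$$F^\top=\mathsf B^n|_{E_r},\qquad G^\top x=(x_{n-1},\dots,x_0).$$

If block $i$ ends at time $t$, then $x^\top D_i=\sum_kx_k\,\partial/\partial\epsilon_{t-k}$, summed over the covered times. For $x\in E_r$, this derivative annihilates $Z_1,\dots,Z_t$. Hence $U_{t+1}$ satisfies the hypothesis of the proposition. For a block that ends outside $[0,T-1]$, we use the zero function instead.

Rescale the shocks to have Fisher information $4$, and let $g$ be the square root of the density of a block. Since $\psi\sqrt f=-2(\sqrt f)'$, the proposition bounds the contribution of this residue class by $60\|v^{(r)}\|_2\sqrt{NI}+O(1)$.

Summing over the $n_r$ residue classes and over $r$ gives

$$\|A^-\|_2\le60\sqrt{IT}\sum_r\sqrt{n_r}\|v^{(r)}\|_2+O(1)\le900\,mH\sqrt{IT}+O(1),$$

uniformly over rules. Therefore $\mathcal J_{\rm all}\le(1+930m)^2IH^2$. Lemmas 1 and 2(iii) complete the proof. ∎

## Appendix C. Proof of Theorem 2

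### C.1 Proof of Proposition 1

Convexity of Fisher information gives $I\le1+\kappa$. For $\alpha<\kappa$, the central component dominates both tails, and $\psi$ is Lipschitz.

Let $f_c$ be the three weighted components, with variances $w_c$ and scores $\psi^{(c)}$. Differentiation gives

$$\psi'f=\sum_c\frac{f_c}{w_c}-\sum_{c<c'}\frac{f_cf_{c'}}{f}\big(\psi^{(c)}-\psi^{(c')}\big)^2 .\tag{C.1}$$

We have $f_cf_{c'}/f\le\sqrt{f_cf_{c'}}$. The means are at least $M$ apart, and the variances are at most one. The integral of the second sum is thus at most a polynomial in $1/\alpha$ times $e^{-M^2/8}$, which tends to zero.

Fix $L$ so large that $w_L:=\|h\|_1-2\sum_{k>L}|h_{-k}|$ is positive. Say that an alarm occurs at time $t\ge1$ if $|Z_t|>M/2$. Set $U_t=\operatorname{sgn}h_{-k}$, where $k$ is the largest lag in $\{1,\dots,L\}$ with an alarm at time $t-k$. If there is no such lag, set $U_t=1$.

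Let $L<j\le T-L$, and let $O_j$ be the event that $\epsilon_j$ comes from an outer component. Given $O_j$, with probability tending to one as $\alpha\to0$, there is an alarm at time $j$ and none in the preceding $L$ steps. In that case, $U_{j+k}=\operatorname{sgn}h_{-k}$ for $1\le k\le L$.

All roots are interior, so $h_k=0$ for $k\ge0$. On the event just described, we therefore have $W_j\ge w_L$. Since always $|W_j|\le\|h\|_1$, equation (C.1) yields

$$\mathbb E\{\psi'(\epsilon_j)W_j^2\}\ge\kappa\,\mathbb E(W_j^2\mid O_j)-o(1)\ge\kappa w_L^2-o(1),$$

uniformly in $j$ and $T$.

For fixed $\alpha$, the remaining indices $j$ contribute $O(1)$ in total. Lemma 2(ii) gives $\mathcal J_{\rm all}\ge\kappa w_L^2-o(1)$, while $\mathcal J_{\rm ag}\le(1+\kappa)\Lambda$. Let $\alpha\to0$ and then $L\to\infty$. ∎

### C.2 Construction of the Polynomial

By Proposition 1 with large $\kappa$, it suffices to show that the supremum of $\|h\|_1^2/\Lambda$, over polynomials of degree $m$ with only interior roots, is at least $2\lfloor m/2\rfloor^2$. This ratio is invariant under scaling, so we only require $\theta_0\ne0$. First let $m=2n$.

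**Separated time scales.** Choose $\omega_1,\dots,\omega_n\in(0,\pi)$ such that $\pi,\omega_1,\dots,\omega_n$ are rationally independent. Put

$$P(\omega)=\prod_{l=1}^n(\cos\omega-\cos\omega_l),\qquad d_l=1/|P'(\omega_l)| .$$

If $\omega_l\in[\delta^l,2\delta^l]$, then $1/d_l\asymp\delta^{2nl-l^2}$ as $\delta\to0$. These exponents are distinct. Given $R>4$, we can therefore fix the $\omega_l$ so that any two of the $d_l$ differ by a factor greater than $R^2$.

For $\nu>0$, the Fejér–Riesz theorem gives a real polynomial $\theta$ of degree $2n$, with nonzero interior roots, such that

$$|\theta(e^{i\omega})|^2=1+P(\omega)^2/\nu^2 .$$

We let $\nu\to0$.

**The norm $\|h\|_1$.** Solving $P(\omega)=\pm i\nu$ shows that the roots are

$$\rho_l=\exp\{i\omega_l-\nu d_l+O(\nu^2)\}$$

and their conjugates. Since $|\theta(e^{i\omega_l})|=1$, we have $1/|\theta'(\rho_l)|\sim\nu d_l$. Partial fractions give, for $k\ge1$,

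$$h_{-k}=\sum_lh_k^{(l)},\qquad h_k^{(l)}=2\operatorname{Re}\{\rho_l^{k-1}/\theta'(\rho_l)\}.$$

The averages of $|\cos(k\omega_l+\varphi)|$ over $k$ tend to $2/\pi$, uniformly in $\varphi$. Hence, for $0\le x<y\le\infty$,

$$\sum_{x\le\nu k<y}|h_k^{(l)}|\ \longrightarrow\ \frac4\pi\big(e^{-d_lx}-e^{-d_ly}\big).$$

The windows $1/(Rd_l)\le\nu k<R/d_l$ are disjoint. In the limit, each $h^{(l)}$ has at most a fraction $2/R$ of its $\ell^1$ norm outside its own window. Therefore

$$\liminf_{\nu\to0}\|h\|_1\ge\frac{4n}\pi\Big(1-\frac4R\Big).\tag{C.2}$$

**The benchmark $\Lambda$.** For each $\nu$, take a stationary process attaining $\Lambda$. Pass to a subsequence along which $\Lambda$ tends to its limit superior and the processes converge in law. Call the limit $U$ and its spectral measure $F$.

The continuous functions $(1+P^2/\nu^2)^{-1}$ decrease to the indicator of $\Omega=\{\pm\omega_1,\dots,\pm\omega_n\}$. It follows that $\limsup\Lambda\le F(\Omega)$.

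Let $V_t=\operatorname{Re}\sum_lC_le^{i\omega_lt}$ be the spectral component of $U_t$ on $\Omega$. For every $t$,

$$F(\Omega)=\mathbb EV_t^2=\mathbb EU_tV_t\le\mathbb E|V_t| .$$

The time average of $V_t^2$ is $\frac12\sum_l|C_l|^2$. By Weyl's equidistribution theorem, the time average of $|V_t|$ equals its average over independent uniform phases $\varphi_l$. By rotation invariance, that average is

$$\frac2\pi\,\mathbb E_\varphi\Big|\sum_lC_le^{i\varphi_l}\Big|\le\frac2\pi\Big(\sum_l|C_l|^2\Big)^{1/2}.$$

Thus $F(\Omega)\le\frac2\pi\sqrt{2F(\Omega)}$, which gives $\limsup\Lambda\le8/\pi^2$. Together with (C.2),

$$\liminf_{\nu\to0}\ \|h\|_1^2/\Lambda\ge2n^2(1-4/R)^2 .$$

Letting $R\to\infty$ proves the theorem for even $m$.

For odd $m$, multiply the polynomial of degree $m-1$ by $1-z/\rho$, with small $\rho>0$. After a rescaling and a shift, $h$ changes by $O(\rho)$ in $\ell^1$. Both $\|h\|_1$ and $\sqrt\Lambda$ are shift-invariant and $1$-Lipschitz in that norm, so the ratio changes arbitrarily little. ∎

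## Appendix D. Proof of Theorem 3

Lemma 1 holds for periodic laws with one change in its proof. We lengthen each idle stretch by fewer than $\tau$ steps, so that every active stretch begins at a time congruent to $1$ modulo $\tau$. Parts (i) and (ii) of Lemma 2 hold with $\psi_j$ denoting the score of $f_j$ evaluated at $\epsilon_j$.

For $\theta(z)=1-2z$, we have $H=1$ and $h_{-k}=-2^{-k}$ for $k\ge1$. All other coefficients vanish. Put $\bar j=\tau\lfloor j/\tau\rfloor$ and, for large $\lambda$,

$$\lambda_j=\lambda2^{-(j-\bar j)},\qquad f_j(x)\propto\exp\Big\{-\frac{x^2}2+\frac{\sqrt2}{\lambda_j}\cos(\lambda_jx)\Big\}.$$

With $\varphi_j=\lambda_j\epsilon_j$, the score is $\psi_j=\epsilon_j+\sqrt2\sin\varphi_j$. It is Lipschitz in $\epsilon_j$.

As $\lambda\to\infty$, the ratio of $f_j$ to the standard normal density tends to one uniformly. The pair $(\epsilon_j,\ \varphi_j\bmod2\pi)$ converges in law to a standard normal variable and an independent uniform phase. Each Fisher information therefore tends to $2$, and

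$$\mathcal J_{\rm ag}\le2+o(1).$$

The bound on FG is trivial for $\tau\le28$, so assume $\tau>28$. If $j\ne\bar j$, then $\varphi_j-\varphi_{j-1}=\lambda_jZ_j$. Thus

$$U_{j+1}=\operatorname{sgn}\cos(\varphi_j-\varphi_{\bar j}),\qquad 0\le j<T=D\tau,$$

defines a rule. For this rule,

$$A_T=-\sum_{j=0}^{T-1}\sum_{i\le j}2^{i-j-1}U_{j+1}\psi_i .$$

We test $A_T$ against $\Gamma=\sum_{d=0}^{D-1}\sin\varphi_{d\tau}$, which has $\mathbb E\Gamma^2=D\{1/2+o(1)\}$. The variables $\psi_i$ and $\sin\varphi_{d\tau}$ have mean zero, and $U_{j+1}$ depends only on $\epsilon_j$ and $\epsilon_{\bar j}$. Hence $\mathbb E(\sin\varphi_{d\tau}\,U_{j+1}\psi_i)$ vanishes except in two cases.

* **Case 1:** $i=j\ne\bar j$ and $d\tau=\bar j$. There are $D(\tau-1)$ such terms, each with weight $1/2$. For independent uniform phases $\varphi$ and $\varphi'$, each expectation tends to
$$\sqrt2\,\mathbb E\{\sin\varphi\,\sin\varphi'\operatorname{sgn}\cos(\varphi-\varphi')\}=\sqrt2/\pi .$$
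* **Case 2:** $i$ is a nonnegative multiple of $\tau$, and $d\tau\in\{i,\bar j\}$. These terms have total weight at most $2D$. Each expectation is at most $\sqrt2+o(1)$ in absolute value.

Therefore

$$|\mathbb E(\Gamma A_T)|\ge\sqrt2\,D\Big\{\frac{\tau-1}{2\pi}-2-o(1)\Big\},$$

uniformly in $D$. The Cauchy–Schwarz inequality and Lemma 2(ii) give

$$\mathcal J_{\rm all}\ge\frac{(\tau-1-4\pi)^2}{\pi^2\tau}-o(1).$$

Since $1+4\pi<14$, for all sufficiently large $\lambda$ we conclude that

$$\mathrm{FG}\ge\frac{(\tau-14)^2}{2\pi^2\tau}\ge\frac{\tau-28}{20}.\qquad∎$$
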